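# THE COST OF SAMPLING THE SET-VALUED TERM IN NEWTON–SECANT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inclusions $0\in f(x)+g(x)+F(x)-K$ in Hilbert spaces under Robinson's regularity condition. The map $f+g+F$ has compact convex values, a Lipschitz Nachi–Penot derivative and a sufficiently small value at the starting point. The closed convex cone $K$ has nonempty relative interior and codimension $d$. Each evaluation returns the exact derivative but only one, arbitrarily chosen, element of the value.

For deterministic methods, the worst-case number of evaluations needed to reach residual $\varepsilon$ is $O(\log\log(1/\varepsilon))$ if $d\le1$. It is of order $\varepsilon^{-1/7}$, up to a power of the logarithm, if $d=2$, and exactly of order $\varepsilon^{-(1-2/d)}$ if $3\le d\le\infty$. In this model, superlinear convergence can be guaranteed if and only if $d\le1$.

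*2020 Mathematics Subject Classification:* 49J53, 65K15, 65Y20.

*Key words:* variational inclusions, Nachi–Penot derivative, selections, lower bounds, fixed points.

**1. Introduction.** Consider the variational inclusion

$$0\in f(x)+g(x)+F(x)-K,\tag{1.1}$$

where $f$ and $g$ are functions, $F$ has compact convex values and $K$ is a closed convex cone. For $g=0$ and $F=\{0\}$, Robinson [12] obtained a quadratically convergent Newton method. Piétrus and Jean-Alexis [11], following Cătinaş [3], treated $g$ by divided differences and obtained the order $(1+\sqrt5)/2$.

Gaydu, Yacinthe, Nuiro and Pietrus [6] state the same order when $F$ has a derivative $A$ in the sense of Nachi and Penot [10]. Their next iterate is a solution, nearest to $x_k$, of

$$0\in (f+g)(x_k)+\big(\nabla f(x_k)+A(x_k)+[x_{k-1},x_k;g]\big)(x-x_k)+F(x_k)-K.$$

In their computations, $F(x_k)$ is replaced by one of its elements, drawn anew at every step. They end by asking how the choices should be made to improve the speed.

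We determine how fast a deterministic method can be when it must work *whichever element is supplied*. Under the local assumptions of Definition 2.3, with a sufficiently small initial value, the answer is governed by the codimension $d$ of $K$. For a system of equations and inequalities, $d$ is the number of equations.

| Codimension | Worst-case evaluations for residual $\varepsilon$ |
|---|---|
| $d=0$ | none |
| $d=1$ | $O(\log\log(1/\varepsilon))$ |
| $d=2$ | between $c\,\varepsilon^{-1/7}$ and $C\varepsilon^{-1/7}\log^4(1/\varepsilon)$ |
| $3\le d\le\infty$ | $\Theta(\varepsilon^{-(1-2/d)})$ |

All the cones tested in [6] have $d\le1$. The lower bounds hold with $f$ linear, $g=0$ and $A$ as small as one wishes, and they allow unlimited memory and computation. We do not impose hypotheses (iv) and (ix) of [6, Theorem 3.3]. As printed, (ix) forces $A=0$ on letting $l\to\infty$, whereas we want $F$ to move.

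The closest earlier work concerns fixed points. Eaves [5] computed fixed points of convex-valued maps by interpolating a selection. Awoniyi and Todd [2] obtained superlinear convergence for regular maps pieced together from smooth functions. Hirsch, Papadimitriou and Vavasis [7], and then Chen and Deng [4], determined the cost of Brouwer fixed points of Lipschitz maps. Jang and Ryu [8] give fixed point lower bounds with derivatives, in a dimension that grows with the number of evaluations.

Our problems are local and regular, and would be solved quadratically if the sets were known. Moreover, a method need not find a zero of the selection, since any solution of (1.1) will do. We use [4] for $3\le d<\infty$, but the exponents differ from the Brouwer exponent. The case $d=2$ needs a different mechanism for both bounds.

Section 2 defines the model. Section 3 gives the methods, and Section 4 gives the examples that prove the lower bounds.

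**2. Background material.** The spaces $X$ and $Y$ are real Hilbert spaces, $\mathbb B$ denotes a closed unit ball, and $e(C,C')=\sup_{y\in C}\operatorname{dist}(y,C')$. The closed convex cone $K\subset Y$ is assumed to have nonempty interior $\operatorname{ri}K$ in its closed linear hull, which is automatic in finite dimension. Put $Z=K^\perp$ and $d=\dim Z$, and let $P$ be the orthogonal projection onto $Z$. We write $G=f+g+F$.

**Definition 2.1** ([10]). *The map $G$ has the N-P-derivative $J(x)\in\mathcal L(X,Y)$ at $x$ if it is lower semicontinuous at $x$ and $e(G(x+h),G(x)+J(x)h)=o(\|h\|)$.*

**Lemma 2.2.** *Let $G$ have nonempty compact values and a Lipschitz N-P-derivative $J$ on an open ball about $0$. Then $G(x)=\Phi(x)+G(0)$, where $\Phi(0)=0$ and $\Phi'=J$.*

Proof. Put $x_t=x+t(x'-x)$ and $b(t)=\int_0^tJ(x_s)(x'-x)\,ds$. The function $\rho(t)=e(G(x_t)-b(t),G(x))$ is lower semicontinuous, vanishes at $0$, and satisfies $\rho(t+s)\le\rho(t)+o(s)$. For every $\alpha>0$, the largest $t\in[0,1]$ with $\rho(t)\le\alpha t$ therefore exists and equals $1$. Thus $G(x')\subset G(x)+b(1)$. Exchanging $x$ and $x'$ gives equality. The translation between two nonempty compact sets is unique, and the assertion follows. □

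**Definition 2.3.** *Fix $r,L,\eta>0$ and $T\in\mathcal L(X,Y)$ satisfying Robinson's condition $TX-K=Y$. A **problem** consists of a map $G$ on $\{\|x\|<r\}$ and an arbitrary selection $y(x)\in G(x)$. The map has nonempty compact convex values and an $L$-Lipschitz N-P-derivative $J$, with*

$$J(0)=T,\qquad G(0)\subset\eta\mathbb B.$$

*A **call** at $x$ returns $y(x)$ and $J(x)$. The **residual** of $x$ is $\operatorname{dist}(0,G(x)-K)$. We denote by $\mathcal N(\varepsilon)$ the least $N$ for which some deterministic method, knowing $K,T,r,L,\eta$, returns a point of residual at most $\varepsilon$ after at most $N$ adaptive calls on every problem.*

Since $G$ is Lipschitz, lower bounds for the residual give lower bounds for the distance to the solution set.

**Definition 2.4.** *A **normal problem** with parameters $(R,\mu)$ has cone $\{0\}$ and map $G(x)=\phi(x)-D\subset Z$, defined for $x\in Z$, $\|x\|<R$. Here $D$ is compact and convex, $\phi'$ is $\mu$-Lipschitz, $\|\phi'-I\|\le\mu$ and $G(0)\subset2\mathbb B$. A call returns $\phi'(x)$ and $y(x)=\phi(x)-z(x)$, where $z(x)\in D$. The residual is $\operatorname{dist}(\phi(x),D)$.*

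**Lemma 2.5.** *The following reductions preserve the number of calls, and preserve the relevant residual bound up to a constant factor.*

*(a) Given $R,\mu>0$, there is $\eta_0>0$ such that for $\eta\le\eta_0$ every problem reduces to a normal problem with parameters $(R,\mu)$.*

*(b) Given $\eta>0$, if $R$ is large and $\mu$ is small, then every normal problem with $\phi'(0)=I$ reduces to a problem with $f=T$, $g=0$ and $\|A\|\le\mu\|T\|$.*

Proof. (a) The operator $PT$ is onto $Z$, so it has a bounded right inverse $S$. Robinson's condition and $\operatorname{ri}K+K\subset\operatorname{ri}K$ give $\bar x$ with $T\bar x\in\operatorname{ri}K$. Put $x(\zeta)=\eta(M\bar x+S\zeta)$ for $\|\zeta\|<R$. For fixed $M$ and small $\eta$, Lemma 2.2 gives

$$\eta^{-1}G(x(\zeta))\subset MT\bar x+TS\zeta+2\mathbb B.$$

Choose $M$ so large that $I-P$ maps the right side into $K$. The residual of $x(\zeta)$ is then $\operatorname{dist}(0,PG(x(\zeta)))$. The map $\eta^{-1}PG(x(\zeta))$ has derivative $PJ(x(\zeta))S=I+O(\eta)$, with Lipschitz constant $O(\eta)$. It is therefore normal for small $\eta$.

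(b) For a normal map $G_0$ and $\kappa=\eta/2$, take

$$G(x)=(I-P)Tx+\kappa G_0(PTx/\kappa).$$

This is admissible if $R\ge r\|T\|/\kappa$ and $\mu\|T\|^2\le\kappa L$. Its residual is at least $\kappa$ times that of $PTx/\kappa$ for $G_0$. □

We shall use two published results.

**Theorem 2.6** (Chen and Deng [4]). *Let $C$ be a cube in $\mathbb R^k$, $k\ge2$. There are $\lambda,c>0$ such that every deterministic algorithm using $N\ge1$ values of a $\lambda$-Lipschitz map $\Theta:C\to C$ returns, for some such map, a point $p\in C$ with $\|\Theta(p)-p\|\ge cN^{-1/(k-1)}$.*

**Theorem 2.7** (Lin and Sternfeld [9]). *Every noncompact closed bounded convex subset of a Banach space has a Lipschitz self-map $\Theta$ with $\inf_p\|\Theta(p)-p\|>0$.*

**3. Description and convergence of the methods.** We work with normal problems and normalize $\phi(0)=0$, so that $D\subset2\mathbb B$. Implied constants depend only on $d$. All calls stay in a ball whose radius depends only on $d$. The large number $R$ and the small number $\mu\le1/12$ are fixed last.

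**3.1. Description of the basic procedures.** With $n$ calls, the rectangle rule computes

$$\phi(x')-\phi(x)\quad\text{with error at most }\mu\|x'-x\|^2/n.\tag{3.1}$$

Likewise, $n$ Euler steps $x\mapsto x+\phi'(x)^{-1}v/n$ lead from $x$ to a point $x'$ with

$$\|\phi(x')-\phi(x)-v\|\le\mu\|v\|^2/n.\tag{3.2}$$

Both estimates follow by adding Taylor remainders. A *sample* is a known couple $(x,y)$ such that $z=\phi(x)-y\in D$.

**Lemma 3.1.** *Suppose that at most $d+1$ samples $(x_i,y_i)$ satisfy $\|x_i-x_j\|\le w$, and that a convex combination $\bar y=\sum\lambda_iy_i$ has norm at most $w$. Then $O(n)$ calls give a point within $O(w)$ of the $x_i$ whose residual is $O(w^2/n)$.*

Proof. The vector $v=\sum\lambda_i(\phi(x_i)-\phi(x_1))-\bar y$ has norm $O(w)$, and $\phi(x_1)+v=\sum\lambda_iz_i\in D$. Approximate $v$ by (3.1) and apply (3.2). □

Now let $2\le d<\infty$ and $0<\delta\le1/2$. To *visit* $u\in Z$ is to make a call at a point $x$ known to satisfy $\|\phi(x)-u\|\le\delta$. The known vector $\tilde z=u-y(x)$ is then within $\delta$ of $z(x)\in D$. The point $z_0=-y(0)\in D$ is known exactly.

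The following *search* combines the determinant exchange used for barycentric spanners [1] with bisection by degree, as in [4, 7].

*Stages.* Maintain a finite set $\mathcal V$, initially $\{\delta e_1,\dots,\delta e_d\}$. At the start of a stage, choose a matrix $V$ with columns in $\mathcal V$ and maximal $|\det V|$. Let $a_1\ge\dots\ge a_d$ be its singular values, and put

$$\Delta=|\det V|/\delta^d,\qquad \Pi=z_0+V[-2,2]^d.$$

Cramer's rule gives $\mathcal V\subset V[-1,1]^d$, whence $a_d\ge\delta/d$. Whenever a visit gives $\tilde z\notin\Pi$, add $\tilde z-z_0$ to $\mathcal V$ and start a new stage. This at least doubles $\Delta$. Since $\mathcal V\subset5\mathbb B$, there are $O(\log(1/\delta))$ stages.

*Thick stages.* Suppose that $a_d>2(d+1)\sqrt d\,\delta$. The simplex with vertices $z_0$ and $z_0+Ve_i$ lies in $D+\delta\mathbb B$ and contains the ball of radius $2\delta$ about its barycenter. By separation, the concentric ball of radius $\delta$ lies in $D$. Visiting the barycenter gives an exact solution, and we stop.

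*Thin stages.* Otherwise $a_d\asymp\delta$ and $\Delta=O(\delta^{1-d})$. Take a box $Q\supset\Pi+2\sqrt d\,\delta\mathbb B$, centered at $z_0$ and aligned with the left singular vectors of $V$, with sides $2^{k_i}\delta\asymp a_i$. Triangulate its grid of mesh $\delta$ without new vertices.

Put $\tilde y(u)=u-z_0$ at the vertices of $\partial Q$, and $\tilde y(u)=y(x)$ at visited interior vertices. Interpolate linearly. This field has degree one on $Q$. Halve the current box across a longest side, and visit the new vertices of the cut. If $\tilde y$ vanishes on the cut, stop. Otherwise keep a half of nonzero degree, and repeat until one cell remains.

**3.2. Convergence analysis.**

**Proposition 3.2.** *The search ends with a solution, or with at most $d+1$ samples such that $\|x_i-x_j\|=O(\delta)$ and $0\in\operatorname{conv}\{y_i\}$. For $d=2$ it makes $O(\log^2(1/\delta))$ visits. For $d\ge3$ it can be carried out with $O(\delta^{2-d})$ calls.*

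Proof. An uninterrupted thin stage finds a zero $u=\sum\lambda_iu_i$ of $\tilde y$ in a grid simplex. Since $u_i-\tilde y(u_i)\in\Pi$, we have $u\in\Pi$. No $u_i$ is therefore on $\partial Q$, so all of them were visited. This gives the required samples.

The box $Q$ has $\asymp\Delta$ cells, and its last side is $O(1)$ cells long. A cut of a sub-box with $k$ cells thus has $O(k^{(d-2)/(d-1)})$ vertices. For $d=2$, this gives $O(\log(1/\delta))$ visits per stage. For $d\ge3$, it gives $O(\Delta^{(d-2)/(d-1)})$ visits per stage, and the sum over the stages is $O(\delta^{2-d})$.

It remains to realize the visits when $d\ge3$. We follow polygonal paths from $0$ with Euler steps of length at most $\delta$, reusing common initial parts. If every path has length $O(1)$, its error is $O(\mu\delta)\le\delta$ by (3.2).

Keep a vector $v\in\mathcal V$ of at least half the maximal length. Replace it by a longest vector only when this property fails. Call $z_0+[-C,C]v$ the *spine*, where $C$ is a large constant. The spine lengths at least double, so reaching $z_0$ and following all the spines costs $O(1/\delta)$ calls.

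We have $\|v\|\asymp a_1$, and the component of $v$ orthogonal to the first axis of $Q$ is $O(a_2)$. Hence $Q$ lies within $O(a_2)$ of the spine. Only $O(1+\log(a_1/a_2))$ successive boxes have a side longer than $a_2$. Reach their centers, and that of the next box, from the spine. Reach each later center from the preceding one; these later links have total length $O(a_2)$. The cost per stage is

$$O\Big(\frac{a_2}{\delta}\Big(1+\log\frac{a_1}{a_2}\Big)\Big)=O\Big(\frac{\sqrt{a_1a_2}}{\delta}\Big)=O(\Delta^{1/2}),$$

which is within the previous bound. From each center, reach the vertices of the cut along a shortest-path tree of its grid, at $O(1)$ calls per vertex. All these paths have length $O(1)$. A final thick stage costs $O(1/\delta)$ calls. □

In the plane, the main cost is that of locating $\phi(x)$ over long distances. The next method needs high accuracy only over short distances.

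**Proposition 3.3.** *If $d=2$ and $n$ is large, then $O(n\log^4n)$ calls give residual $O(n^{-7})$.*

Proof. Put $\sigma=1/n$. Use the stages above with $\delta=\sigma$, but replace each thin stage by the procedure below. It suffices to show that, after $O(n\log^3n)$ calls, this procedure is interrupted or reaches the required residual.

Translate the target space so that $z_0=0$ and $D\subset4\mathbb B$. Use the left singular vectors of $V$ as axes. Then $\Pi$ lies in the strip $|z_2|\le24\sigma$. With $O(n)$ Euler steps, construct a $2$-Lipschitz polygon $\Gamma$ on $[-6,6]$ such that

$$\|\phi(\Gamma(p)+\xi)-pe_1-\xi\|\le\sigma\qquad(\|\xi\|\le C_0\sigma).\tag{3.3}$$

For any fixed $C_0$ this holds if $\mu$ is small. Take $C_0$ large enough to cover the probes of Step 1 and the search of Step 4, and treat their calls as visits. Unless the stage is interrupted, their samples satisfy $|z_2|\le25\sigma$.

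*Step 1: probes and pairs.* Given $(p,s)\in[-6,6]\times[-1,1]$, make calls at the ends of the segment $\Gamma(p)+qe_2$, $|q|\le200\sigma$. If $y_2-sy_1\le0$ at the top, or $y_2-sy_1\ge0$ at the bottom, return that *end sample*. By (3.3), it satisfies $|sy_1|\ge174\sigma$.

Otherwise, bisect a sign change of $y_2-sy_1$ down to length $\sigma^7$. Return one endpoint, together with the convex combination $y$ of the two values for which $y_2=sy_1$.

This operation is a *probe*. It is positive if $y_1>0$ and negative otherwise. Probes are always negative at $p=-6$ and positive at $p=6$.

Given two probes of opposite signs, bisect the segment between their parameters down to length $\sigma^7$. This takes $O(\log^2n)$ calls. Change the two results by $O(\sigma^7)$, keeping $y_1$, so that they correspond to one parameter $(p,s)$ of the segment. We obtain a *pair* $(x^\pm,y^\pm)$ with $y_1^-\le0<y_1^+$. These are samples for $D'=D+C\sigma^7\mathbb B$, with $C$ an absolute constant, and $|z_2^\pm|\le26\sigma$. It is enough to obtain residual $O(\sigma^7)$ for $D'$.

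Let $\bar y\in[y^-,y^+]$ have first coordinate zero, and put

$$w=\|x^+-x^-\|+\|\bar y\|,\qquad c=z^--z^+=y^+-y^--\phi(x^+)+\phi(x^-).$$

Since $|y_2^\pm|\le227\sigma$, we have $w\le627\sigma$. We claim that

$$w\le8|c_2-sc_1|.\tag{3.4}$$

If neither member is an end sample, then $y_2^\pm=sy_1^\pm$ and $\bar y=0$. As $x^+-x^-$ is vertical, $|c_2-sc_1|\ge(1-2\mu)w$. If one is an end sample, then $|s|(y_1^+-y_1^-)\ge173\sigma$. Thus $|sc_1|\ge171\sigma$ by (3.3), while $|c_2|\le52\sigma$. This proves (3.4).

One more call gives $\tilde c$ with $\|\tilde c-c\|\le w^2$. For large $n$,

$$\|c\|\ge w/12,\qquad w\le9|\tilde c_2-s\tilde c_1|.\tag{3.5}$$

Let $M$ be a large constant. If a pair has $w\le M\sigma^3$, Lemma 3.1 finishes the computation. We may therefore assume that all pairs have $w>M\sigma^3$.

*Step 2: a stopping rule.* Consider a pair and at most two other samples taken within $O(\sigma)$ of it. Suppose that the convex hull of their points $z_i$ contains a disc of radius $w/300$. We show that $O(n)$ further calls give a point with $\phi(x)\in D'$.

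Lemma 3.1 gives $\hat x$ with $\operatorname{dist}(\phi(\hat x),D')=O(\sigma w^2)$. By (3.1), we compute the vectors $z_i-\phi(\hat x)$ with error $O(\sigma^3)$, which is at most $w/1200$ if $M$ is large. The computed hull yields a vector $v$ of norm $O(1)$ such that

$$\phi(\hat x)+v+(w/600)\mathbb B\subset D'.$$

By convexity, $D'$ contains the disc about $\phi(\hat x)+wv$ of radius $w^2/600-O(\sigma w^2)$. By (3.2), we reach its center with error $O(\sigma w^2)$. This proves the rule for large $n$.

*Step 3: flat pairs.* Call a pair *flat* if $|\tilde c_2|\le|\tilde c_1|$, and then put

$$t=\tilde c_2/\tilde c_1,\qquad\gamma=w/|\tilde c_1|.$$

By (3.5) and $|\tilde c_1|\le5$,

$$\sigma^3\le\gamma\le9|t-s|\le18.\tag{3.6}$$

For two flat pairs within $O(\sigma)$ of each other, we may assume that

$$|t-t'|\le(\gamma+\gamma')/27.\tag{3.7}$$

Indeed, suppose that this fails. The sine of the angle between $\tilde c$ and $\tilde c'$ exceeds $(\gamma+\gamma')/54$. The angle between $c$ and $\tilde c$ is $O(\sigma\gamma)$, and similarly for $c'$. So the sine for $c$ and $c'$ is at least $(\gamma+\gamma')/60$. The parallelogram $\frac12([z^+,z^-]+[z'^+,z'^-])$ then contains a disc of radius

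$$\frac14\min(\|c\|,\|c'\|)\,\frac{\gamma+\gamma'}{60}\ge\frac{\min(w,w')}{300},$$

and Step 2 applies.

For each integer $|i|\le6n$, maintain $(s_i,\gamma_i)$, initially $(0,\infty)$, and a probe at $(i\sigma,s_i)$. When $\gamma_i$ is finite, $(s_i,\gamma_i)$ will be the numbers $(t,\gamma)$ of a stored flat pair with $|p-i\sigma|\le\sigma$.

There are always neighbors $i,i+1$ whose probes have opposite signs. Apply Step 1 to them. The resulting $s$ lies between $s_i$ and $s_{i+1}$. If the pair is flat, (3.6) and (3.7) give

$$\gamma\le9\max(|t-s_i|,|t-s_{i+1}|)\le\tfrac13\big(\gamma+\max(\gamma_i,\gamma_{i+1})\big).$$

Hence $\gamma\le\frac12\max(\gamma_i,\gamma_{i+1})$. Store the pair at the index that attains this maximum, renew the probe there, and repeat.

By (3.6), each index is updated $O(\log n)$ times. After $O(n\log^3n)$ calls we have therefore stopped, been interrupted, or found a pair that is not flat.

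*Step 4: a pair that is not flat.* Here $|c_1|\le2|c_2|\le104\sigma$. It follows that $|y_1^+|\le106\sigma$ and $\|y^+\|\le251\sigma$. Put $\ell=400\sigma$ and run the search of Section 3.1, with $\delta=\sigma^2$, on the rescaled map

$$\xi\mapsto\ell^{-1}G(x^++\ell\xi).$$

Realize each visit by its own path of $n$ Euler steps from $x^+$. The unscaled error is $O(\mu\sigma^3)\le\ell\sigma^2$, as required. For each sample, estimate $\|z-\phi(x^+)\|$ to within $2\sigma$ by (3.3).

Suppose that an estimate exceeds $600\sigma$. Then $\|z-z^+\|\ge347\sigma$ and $|z_2-z_2^+|\le51\sigma$. Since $|c_1|\le2|c_2|$, the lines directed by $z-z^+$ and $c$ make an angle of at least $17^\circ$. Both vectors have length at least $w/12$. The triangle $z^+z^-z$ thus contains a disc of radius $w/300$, and Step 2 applies.

Otherwise, all the points $z$ lie within $2\ell$ of $\phi(x^+)$. This is the only bound on $D$ that the rescaled search uses. By Proposition 3.2, $O(n\log^2n)$ calls give a solution, or samples at mutual distance $O(\sigma^3)$ with $0\in\operatorname{conv}\{y_i\}$. Lemma 3.1 then gives residual $O(\sigma^7)$. □

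**Theorem 3.4.** *There is $\eta_0=\eta_0(K,T,r,L)>0$ such that, for $0<\eta\le\eta_0$ and $\varepsilon\to0$,*

$$\mathcal N(\varepsilon)=\begin{cases}0,&d=0,\\ O(\log\log(1/\varepsilon)),&d=1,\\ O(\varepsilon^{-1/7}\log^4(1/\varepsilon)),&d=2,\\ O(\varepsilon^{-(1-2/d)}),&3\le d\le\infty.\end{cases}$$

Proof. Apply Lemma 2.5(a). For $d=0$, the point $x(0)$ in its proof is a solution.

For $d=1$, iterate $x_{k+1}=x_k-y_k/\phi'(x_k)$ from $x_0=0$. By (3.2), $|\phi(x_{k+1})-z_k|\le\mu y_k^2$. If $|y_{k+1}|>3\mu y_k^2$, put

$$\hat x=x_{k+1}-2\mu y_k^2\operatorname{sign}y_{k+1}.$$

Then $\phi(\hat x)$ lies between $z_k$ and $z_{k+1}$, so $\hat x$ is a solution. Until this happens, $3\mu|y_k|\le2^{-2^k}$.

For $d=2$, use Proposition 3.3. For $3\le d<\infty$, Proposition 3.2 and Lemma 3.1, with $n=\lceil\delta^{2-d}\rceil$, give residual $O(\delta^d)$ after $O(\delta^{2-d})$ calls. For $d=\infty$, (3.2) with $x=0$ and $v=-y(0)$ gives residual $O(1/n)$. □

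**4. Examples and lower bounds.** By Lemma 2.5(b), it suffices to construct normal problems with $\phi'(0)=I$, for any given $R\ge2$ and $0<\mu\le1$. Constants may now depend on $R$ and $\mu$. Put $\nu=\mu/(2+2R)^2$.

The next lemma uses a radial version of the fooling functions of quadrature theory [14].

**Lemma 4.1.** *Let $x_i$ be at most $m$ distinct points of the domain, including $0$ and a point $\hat x$. Let $\|z_i\|\le3/2$, let $e$ be a unit vector, and put $a=\nu/(4m)$. There is a normal problem with $y(x_i)=x_i-z_i$, $\phi'(x_i)=I$ and $\phi(\hat x)=\hat x$, for which*

$$D=\operatorname{conv}\{z_i-u_ie\},\qquad u_i\ge a\|x_i-\hat x\|^2.$$

Proof. Let $E$ be the set of the distances $\|x_i-\hat x\|$, and put

$$u(x)=\nu\int_0^{\|x-\hat x\|}\operatorname{dist}(s,E)\,ds.$$

Since $0\in E$, the gradient of $u$ is $\nu$-Lipschitz. It vanishes at every $x_i$. On the domain, $\|\nabla u\|\le\mu$ and $0\le u\le1/2$.

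The set $E$ cuts $[0,t]$ into at most $m$ intervals. Each contributes at least a quarter of its squared length to the integral, so $u(x)\ge a\|x-\hat x\|^2$. Take $\phi(x)=x-u(x)e$ and $u_i=u(x_i)$. Select $z_i-u_ie$ at $x_i$, and any point of $D$ elsewhere. □

**Theorem 4.2.** *For every $\eta>0$ there is $c=c(K,T,r,L,\eta)>0$ with the following properties.*

*(a) If $3\le d\le\infty$, then $\mathcal N(\varepsilon)\ge c\,\varepsilon^{-(1-2/d)}$ for small $\varepsilon$.*

*(b) If $d=2$, then $\mathcal N(\varepsilon)\ge c\,\varepsilon^{-1/7}$ for small $\varepsilon$.*

*(c) If $d\ge2$, then for every deterministic method there is one problem, whose values are segments, on which the $k$-th called point has residual at least $c\,4^{-k}$ for every $k$.*

*These bounds already hold for $f=T$ and $g=0$.*

The three assertions are proved by the three examples below.

**Example 1: $d\ge3$.** Fix a method with $N$ calls. Write $Z=W\oplus\mathbb Re$ orthogonally, with $\|e\|=1$, and let $x'$ be the component of $x$ in $W$. If $d<\infty$, let $C$ be a cube in the unit ball of $W$. If $d=\infty$, let $C$ be that ball.

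Extend a $\lambda$-Lipschitz map $\Theta:C\to C$ to $W$ by composing it with the projection onto $C$. Answer each call by $y=x-\Theta(x')$ and $\phi'=I$. Projecting a point onto $C$ does not increase its displacement under $\Theta$. By Theorem 2.6 or 2.7, we can therefore choose $\Theta$ so that the output $\hat x$ satisfies

$$\|\Theta(\hat x')-\hat x'\|\ge\delta,\qquad\delta\asymp N^{-1/(d-2)}.$$

Here $\delta$ is constant if $d=\infty$. We may assume that $\delta\le1\le\lambda$.

Change the sign of $e$, if necessary, so that $\langle e,\hat x\rangle\ge0$. Apply Lemma 4.1 to the called points together with $0$ and $\hat x$, taking $z_i=\Theta(x_i')$ and $m=N+2$. On the resulting problem the method receives the same answers, so it again returns $\hat x$.

Let $b$ be the unit vector along $\Theta(\hat x')-\hat x'$. Put $\kappa=2a\delta/\lambda^2\le1$ and $t_i=\|x_i-\hat x\|$. For every generator of $D$,

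$$\langle e-\kappa b,\ \hat x-(z_i-u_ie)\rangle\ge at_i^2+\kappa(\delta-\lambda t_i)\ge a\delta^2/\lambda^2.$$

The residual is thus at least $a\delta^2/(2\lambda^2)\asymp N^{-1-2/(d-2)}$. This proves (a). □

**Example 2: $d=2$.** Write $x=(p,q)$. We answer each call by $\phi'=I$ and $y=x-z$, where $z$ is either $(-1,0)$ or $(1,v(p))$. The function $v$ is built during the computation. Calls with the first answer are *obstacles*. The segment joining the two possible points $z$ has height $\theta(p)v(p)$ at abscissa $p$, where $\theta(p)=(1+p)/2$. We make this curve avoid all the obstacles.

Fix a method with $N$ calls. Add initial calls at $(1,0)$ and $0$, and a final call at the output $\hat x=(\hat p,\hat q)$. A repeated point receives its old answer and is not counted. Put

$$m=N+3,\qquad\sigma=\frac1{8m},\qquad a=\frac{\nu}{4m},\qquad h=\frac{\nu\sigma^3}{12}.$$

*Routes.* Column $j$ is the strip $(j-1)\sigma<p\le j\sigma$. All obstacles will have $p>0$. An obstacle $(p,q)$ *forbids* the integer $l$ if $|q/\theta(p)-hl|<h/2$, so it forbids at most one integer.

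A *route* is an integer sequence $(l_j)_{j\ge0}$ with $l_0=0$ and $l_j-l_{j-1}\in\{0,1\}$. If column $j$ contains obstacles, we require that $l_j=l_{j-1}$ and that none of them forbids $l_j$.

Let $\chi(t)=3t^2-2t^3$. A route defines $v=0$ for $p\le0$ and

$$v(p)=h\big(l_{j-1}+(l_j-l_{j-1})\chi(p/\sigma-j+1)\big)$$

on column $j\ge1$. Then $v'$ has Lipschitz constant $6h/\sigma^2=a/4$. The function $\Xi(x)=q-\theta(p)v(p)$ is $2$-Lipschitz on the domain. At every obstacle,

$$v'(p)=0,\qquad|\Xi(x)|\ge h/4.\tag{4.1}$$

*Answers.* Say that an integer $k\ge0$ is *clear* if, for every $j\ge1$, columns $k+1,\dots,k+j$ contain at most $j/4$ of the calls made so far. The *front* is the least clear integer. It never decreases. We keep the route fixed up to the front.

Let $k$ be the front before a new call. Make this call an obstacle exactly when its column is at least $k+2$. The number $o_j$ of obstacles in columns $k+1,\dots,k+j$ now satisfies $o_1=0$ and $o_j\le\lfloor j/4\rfloor+1$. Hence $o_j\le j/2$ for all $j$.

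Count the levels that continuations of the fixed route can reach. A column without obstacles adds at least one level to a nonempty set of levels. A column with $i$ obstacles removes at most $i$ levels. By induction, at least $1+j-2o_j\ge1$ levels can be reached after $j$ columns. The fixed part therefore extends to a complete route.

Fix such a route up to the new front. If the call was in column $k+1$, then $k$ is no longer clear. So, if the call is not an obstacle, $v(p)$ is now fixed, and we answer with $z=(1,v(p))$.

Every integer below the front is not clear. Starting from $0$, we can thus cover the columns up to the front by disjoint blocks, each containing more than $1/4$ call per column. The front is consequently at most $4m$. Every call that is not an obstacle has $p\le1/2$.

*The residual.* Use the complete route obtained at the last call. Choose $\varsigma=\pm1$ with $\varsigma\Xi(\hat x)\ge0$, and apply Lemma 4.1 with $e=\varsigma e_2$. The method again returns $\hat x$.

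Let $t$ be the distance from $\hat x$ to the nearest obstacle; the call at $(1,0)$ is one. By (4.1),

$$|v'(\hat p)|\le at/4,\qquad|\Xi(\hat x)|+2t\ge h/4.\tag{4.2}$$

A generator of $D$ with abscissa $-1$ satisfies $\varsigma q\le-at^2$. With $t_i=\|x_i-\hat x\|$, a generator with abscissa $1$ satisfies

$$\varsigma q\le\varsigma v(\hat p)+\frac a4tt_i+\frac a8t_i^2-at_i^2\le\varsigma v(\hat p)+\frac a8t^2.$$

Thus $D$ lies in the half-plane

$$\varsigma q\le\theta(p)\Big(\varsigma v(\hat p)+\frac a8t^2\Big)-(1-\theta(p))at^2,$$

whose boundary has slope at most $1$ in absolute value. The point $\hat x$ violates this inequality by

$$|\Xi(\hat x)|+at^2\big(1-\tfrac98\theta(\hat p)\big).$$

If $\hat x$ is an obstacle, then $t=0$. Otherwise $\theta(\hat p)\le3/4$. In both cases the violation is at least $|\Xi(\hat x)|+at^2/8$. By (4.2), either $|\Xi(\hat x)|\ge h/8$ or $t\ge h/16$. The residual is therefore at least $ah^2/4096\asymp N^{-7}$. This proves (b). □

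**Example 3: one problem for all steps.** Use two coordinates $(p,q)$ of $Z$. We add small steps to the usual adversary for bisection [13]. Let $I_0=(0,1/2)$. When the $k$-th call has coordinates $(p_k,q_k)$, choose an open half $I_k$ of $I_{k-1}$ that does not contain $p_k$. Let $I_k'$ be the other half.

Let $\chi_k$ be $0$ to the left of $I_{k+1}'$, be $1$ to its right, and be a rescaled copy of $\chi$ on it. With $h_k=\mu4^{-k}/96$ and signs $\varsigma_k$ to be chosen, put

$$u=\sum_{k\ge1}\varsigma_kh_k\chi_k,\qquad U=\sum_{k\ge1}\varsigma_kh_k,$$

$$\phi(x)=x+u(p)e_2,\qquad D=[(1,0),(-1,U)].$$

The intervals $I_k'$ are disjoint, so $u'$ is $\mu$-Lipschitz. This is a normal problem with $\phi'(0)=I$.

At the $k$-th call, select $z=(1,0)$ if $p_k$ is to the left of $I_k$, and $z=(-1,U)$ otherwise. The terms with index $j\ge k$ vanish or cancel in the answer, including the derivative. The construction can therefore be carried out successively, and repeated points receive the same answer.

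The vertical deviation of $\phi(x_k)$ from the line through $D$ is

$$q_k+u(p_k)-\tfrac12U(1-p_k)=A_k+B_k\sum_{j\ge k}\varsigma_jh_j.$$

Here $A_k$ is already determined. We have $B_k=-(1-p_k)/2$ in the first case and $B_k=(1+p_k)/2$ in the second, so $|B_k|\ge1/4$. Choose $\varsigma_k$ with $\varsigma_kA_kB_k\ge0$. Since $\sum_{j>k}h_j=h_k/3$, the deviation is at least $h_k/6$ in absolute value. The residual is at least $h_k/12$, which proves (c). □

**5. Concluding remarks.** Theorems 3.4 and 4.2 give the table of the introduction. For $d\ge2$, Theorem 4.2(c) also excludes a guarantee of R-superlinear convergence, even with constants depending on the problem. This applies to every deterministic iteration that makes a bounded number of calls per step, including one at each iterate.

The choice of the element, raised in [6], is thus decisive. If the Chebyshev center of $G(x)$ is always supplied, Lemma 2.2 shows that the selection has derivative $J$. Robinson's method then converges quadratically for small $\eta$. If the choice is arbitrary and $d\ge2$, no deterministic processing of the answers restores this speed.

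Our lower bounds do not cover randomized methods, or elements drawn independently from a prescribed law as in the experiments of [6]. We also do not know whether a logarithmic factor is necessary for $d=2$.
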